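# A Short Proof of Convergence to Maximum Margin for Mistake-Controlled Rule Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Tsampouka and Shawe-Taylor that the Perceptron-like algorithms of the MICRA family stop after finitely many updates and, in a suitable limit of their parameters, attain the maximum margin. Both claims follow from one inequality, the first by the divergence of a series and the second by counting terms. The full range of parameters is covered. We also obtain closed-form bounds and settle a boundary case left undecided in the original work.

## 1. Introduction

A separating hyperplane of nearly maximum margin (Vapnik, 1998) can be found by algorithms hardly more complicated than the Perceptron (Rosenblatt, 1958). Among them are ALMA$_2$ (Gentile, 2001), CRAMMA (Tsampouka & Shawe-Taylor, 2006) and the Mistake-Controlled Rule Algorithms, or MICRA (Tsampouka & Shawe-Taylor, 2007). In MICRA the weight vector has unit length, while the step size and the margin demanded of the patterns decay as powers of the number of mistakes.

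The convergence proof for MICRA is considerably more involved than the algorithm. It estimates five sums by integrals, studies the resulting function through its derivative, and follows an implicitly defined root through a limit. Later large margin Perceptrons (Panagiotakopoulos & Tsampouka, 2008; 2012) can be analysed in the classical manner of Novikoff (1962), but they use different update rules. Here we prove the MICRA theorem without integrals, derivatives or implicit equations. Like the original authors, we measure progress by the cosine of the angle to the optimal direction. We show that the algorithm cannot complete a certain block of updates, chosen in advance, because the cosine would have to rise by more than 1.

Section 2 fixes the setting. The algorithm, the theorem and its proof are in Section 3. Section 4 compares the proof with earlier ones and Section 5 concludes.

## 2. Large Margin Classification

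Let $\boldsymbol y_1,\dots,\boldsymbol y_m$ be a fixed, linearly separable training set. As usual, the bias is absorbed into an extra coordinate and each pattern is multiplied by its label (Duda & Hart, 1973). Put $R=\max_k\|\boldsymbol y_k\|$.

The directional margin of a unit vector $\boldsymbol w$ is $\min_k\boldsymbol w\cdot\boldsymbol y_k$. We write $\gamma_{\rm d}>0$ for its largest possible value and $\boldsymbol u$ for a unit vector attaining it, so that

$$\boldsymbol u\cdot\boldsymbol y_k\ge\gamma_{\rm d}\qquad\text{for all }k. \tag{1}$$

## 3. Convergence of the Algorithm MICRA$^{\epsilon,\zeta}$

Given positive constants $\eta,\zeta,\beta,\epsilon$, define the effective learning rate and the margin threshold by

$$h_t=\eta t^{-\zeta},\qquad c_t=\beta t^{-\epsilon}\qquad(t=1,2,\dots).$$

MICRA$^{\epsilon,\zeta}$ starts from $\boldsymbol u_1=\boldsymbol y_1/\|\boldsymbol y_1\|$. As long as some pattern satisfies

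$$\boldsymbol u_t\cdot\boldsymbol y_k\le c_t, \tag{2}$$

it takes any such pattern and performs update number $t$,

$$\boldsymbol u_{t+1}=\frac{\boldsymbol u_t+h_t\boldsymbol y_k/R}{\|\boldsymbol u_t+h_t\boldsymbol y_k/R\|}. \tag{3}$$

If no pattern satisfies (2) at $t=T$, the algorithm stops. The directional margin $\gamma'_{\rm d}$ of its output $\boldsymbol u_T$ then obeys $c_T<\gamma'_{\rm d}\le\gamma_{\rm d}$.

**Theorem 1** (Tsampouka & Shawe-Taylor, 2007)

*(i) If $\zeta\le1$, then* MICRA$^{\epsilon,\zeta}$ *stops after finitely many updates.*

*(ii) Let $\eta=\eta_0(\beta/R)^{-\delta}$, where $\eta_0>0$ and $\delta$ are fixed and $0<\epsilon\delta+\zeta<1$. Then the algorithm stops for all sufficiently large $\beta/R$, and $\gamma'_{\rm d}\to\gamma_{\rm d}$ as $\beta/R\to\infty$.*

**Proof** Dividing the patterns and $\beta$ by $R$ changes neither the iterates nor $\gamma'_{\rm d}/\gamma_{\rm d}$, so we take $R=1$. By (1), every nontrivial nonnegative combination of patterns has a positive component along $\boldsymbol u$. Hence (3) is well defined and $0<\boldsymbol u\cdot\boldsymbol u_t\le1$ throughout.

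By (2), the denominator $N$ of (3) satisfies

$$N\le\tfrac12(1+N^2)\le1+h_tc_t+\tfrac12h_t^2 .$$

Multiply (3) by $N$ and take the inner product with $\boldsymbol u$. Using first (1) and then $0<\boldsymbol u\cdot\boldsymbol u_{t+1}\le1$, we get

$$\boldsymbol u\cdot\boldsymbol u_t+h_t\gamma_{\rm d}\;\le\;N\,\boldsymbol u\cdot\boldsymbol u_{t+1}\;\le\;\boldsymbol u\cdot\boldsymbol u_{t+1}+h_tc_t+\tfrac12h_t^2 .$$

This telescopes. For every block $I$ of consecutive updates that the algorithm performs,

$$\sum_{t\in I}h_t\left(\gamma_{\rm d}-c_t-\tfrac12h_t\right)\le1. \tag{4}$$

(i) From some index on, the bracket in (4) exceeds $\gamma_{\rm d}/2$. Since $\sum_t h_t$ diverges for $\zeta\le1$, an infinite run would violate (4).

(ii) Put $n=\beta^{1/\epsilon}$ and $p=\epsilon\delta+\zeta$, so that

$$c_t=(t/n)^{-\epsilon},\qquad h_t=\eta_0\,n^{-p}\,(t/n)^{-\zeta}.$$

Fix $0<A<B$ with $A^{-\epsilon}<\gamma_{\rm d}$, and let $I$ consist of the integers in $[An,Bn]$. On $I$ we have

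$$c_t\le A^{-\epsilon},\qquad \eta_0B^{-\zeta}n^{-p}\le h_t\le\eta_0A^{-\zeta}n^{-p}.$$

Since $p>0$, for large $n$ the bracket in (4) is at least $(\gamma_{\rm d}-A^{-\epsilon})/2$ throughout $I$. Each term is then at least $\kappa n^{-p}$, with $\kappa>0$ independent of $n$. There are at least $(B-A)n-1$ terms, so, since $p<1$, their sum exceeds 1 for large $n$.

Thus, for large $\beta$, the algorithm cannot perform all the updates in $I$. It stops at some $T\le Bn$, and

$$\gamma_{\rm d}\ge\gamma'_{\rm d}>c_T\ge B^{-\epsilon}.$$

We may choose $A$ and $B$ so that $B^{-\epsilon}$ is as close to $\gamma_{\rm d}$ as we wish. Hence $\gamma'_{\rm d}\to\gamma_{\rm d}$. $\qquad\Box$

The proof holds for every order of presentation of the patterns, and part (ii) does not need $\zeta\le1$. The following remark and example are supplements to the theorem. In both, $R=1$.

**Remark 1** Tsampouka and Shawe-Taylor (2007) give closed-form bounds when $\zeta+2\epsilon=1$ and $\zeta>1/2$. Inequality (4) gives bounds of this kind for every $\epsilon$ and every $\zeta\le1$. Choose any positive integer $s$ for which $d=\gamma_{\rm d}-c_s-h_s/2$ is positive. For $t\ge s$ the bracket in (4) is at least $d$, and $h_t\ge sh_s/t$. If $T>s$, it follows that

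$$1\ge d\,s\,h_s\sum_{t=s}^{T-1}\frac1t\ge d\,s\,h_s\ln\frac Ts .$$

Therefore

$$T\le s\exp\left(\frac1{d\,s\,h_s}\right),\qquad \gamma'_{\rm d}>c_s\exp\left(-\frac{\epsilon}{d\,s\,h_s}\right).$$

Both bounds are immediate if $T\le s$.

**Example 1** For $\zeta<1$, the conclusion of (ii) can fail whenever $p=\epsilon\delta+\zeta\ge1$. Take

$$\boldsymbol y_1=\tfrac13(2,2,1),\qquad\boldsymbol y_2=\tfrac13(2,0,1),\qquad\boldsymbol y_3=\tfrac13(2,0,-1).$$

A unit vector $\boldsymbol w$ has margin at most $\boldsymbol w\cdot(\boldsymbol y_2+\boldsymbol y_3)/2=\frac23w_1$. Hence $\gamma_{\rm d}=\frac23$, attained at $(1,0,0)$.

Each $\boldsymbol u_t$ is a nonnegative combination of the patterns, and its coefficients sum to at least 1 by the triangle inequality. All products $\boldsymbol y_j\cdot\boldsymbol y_k$ are at least $\frac13$, so $\boldsymbol u_t\cdot\boldsymbol y_k\ge\frac13$. By (2), updates occur only for $t\le3^{1/\epsilon}n$, where again $n=\beta^{1/\epsilon}$. Using $\sum_{t\le x}t^{-\zeta}\le x^{1-\zeta}/(1-\zeta)$, we find for $\beta\ge1$ that

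$$\sum_{t<T}h_t\le Ln^{1-p}\le L,\qquad\text{where }L=\frac{\eta_0\,3^{(1-\zeta)/\epsilon}}{1-\zeta}.$$

The second coordinate of $\boldsymbol u_t$ starts at $\frac23$. Each update adds a nonnegative amount to it and divides it by at most $1+h_t\le e^{h_t}$, so it never falls below $\frac23e^{-L}$. Consequently

$$\gamma'_{\rm d}/\gamma_{\rm d}\le\left(1-\tfrac49e^{-2L}\right)^{1/2}<1\qquad\text{for all }\beta\ge1.$$

This covers the case $\epsilon=\zeta=\frac12$, $\delta=1$, which was left undecided in Example 1 of Tsampouka and Shawe-Taylor (2007). On these data no fixed $\eta_0$ gives convergence to the maximum margin in that case.

## 4. Comparison with Earlier Proofs

**Comparison with the Original Proof:** The proof of Tsampouka and Shawe-Taylor (2007) is the only earlier one we know for general exponents. From it we take the quantity $\boldsymbol u\cdot\boldsymbol u_t$, its positivity, and the idea of summing its increments after discarding the early updates. Two changes remove the rest of the work.

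The first concerns a single update. The original proof bounds $1/N$ from below and multiplies out, which leaves five different powers of $t$. We multiply by $N$ and bound the *new* cosine by 1. Normalisation then costs only the additive amount $h_tc_t+h_t^2/2$.

The second and larger change is the range of summation. The original sum begins where $c_t$ crosses $\gamma_{\rm d}$, a point at which the guaranteed progress is still negative, and ends at the unknown stopping time. The sum must therefore be estimated as a function of its endpoint. That function is shown to have a single minimum, the endpoint is bounded by the root of an equation, and the root is followed as $\beta/R\to\infty$. Our block $[An,Bn]$ lies strictly beyond the crossing and has both ends prescribed. For large $n$ its terms are all positive and of the same order, so it is enough to count them.

**Comparison with Related Analyses:** Pairing a lower bound on the component along $\boldsymbol u$ with an upper bound on the length goes back to Novikoff (1962). Gentile (2001) does this with a normalising factor for ALMA, whose exponents correspond to $\epsilon=\zeta=\frac12$, and unrolls the resulting recursion into products. The reasoning in part (i), which sets a bounded potential against a divergent series, is standard for subgradient methods. Bauschke and Tung (2026), following Ridgway (1962), use it to prove finite convergence of a generalised Perceptron. Their iteration has no normalisation and no moving threshold, and their result does not concern the margin attained.

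## 5. Conclusions

Both parts of the MICRA theorem follow from inequality (4), and each hypothesis has one visible role. The condition $\zeta\le1$ makes the step sizes non-summable. The condition $\epsilon\delta+\zeta>0$ makes the steps small by the time the threshold passes below $\gamma_{\rm d}$. The condition $\epsilon\delta+\zeta<1$ makes their sum large before the threshold falls much further. Example 1 shows that, for $\zeta<1$, this last condition cannot be relaxed.
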